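# Equivalent intermediate variables are not redundant: minimax rates and attainable variances for direct and indirect effects along a chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a randomized treatment affects a binary response both directly and through a Markov chain of continuous intermediate variables. Every non-empty set of these variables then identifies the same natural direct and indirect effects. We study how accurately each set estimates them when the transition densities are bounded away from zero and have known Hölder smoothness. First, we show that smoothness adds along the chain, and give a necessary and sufficient condition for root-$n$ estimation. With common smoothness $\beta$ and dimension $d$, the condition is $2c\beta\ge d$, where $c$ counts the transitions adjacent to a measured variable. Below this threshold the minimax rate is $n^{-(c+2)\beta/(4\beta+d)+o(1)}$. Next, when all variables are measured and root-$n$ estimation is possible, we find the exact local minimax variance, apart from boundary values of the smoothness. It is the efficiency bound of an explicit larger graph, and can strictly exceed the efficiency bound of the true model.

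## 1. Introduction

In mediation analysis, the same mechanism can often be observed at several points. In a manufacturing line, for example, the state of a product can be recorded after any of a long series of processes. Extending the confounding equivalence of Pearl and Paz [12], Kuroki [7] gave conditions under which different sets of intermediate variables yield the same direct and indirect effects, and asked which set estimates them most accurately. For a chain $X\to S_1\to S_2\to Y$ with a direct arrow $X\to Y$, either variable suffices for identification. For discrete variables, his Theorem 4(I) shows that adding $S_1$ to $S_2$ cannot reduce the asymptotic variance of the plug-in estimator.

Related comparisons are now available for total effects (Henckel et al. [4], Rotnitzky and Smucler [17], Guo et al. [3]) and for effects on the treated (Okubo [11]). They concern linear models or influence functions. For continuous variables, however, an influence function need not belong to any estimator. With one $d$-dimensional adjustment set, root-$n$ estimation requires average smoothness $s\ge d/4$. Below that level the rate is $n^{-4s/(4s+d)}$ if the covariate density is smooth enough (Robins et al. [14, 16]). Above it, the efficiency bound is attained (Liu et al. [8]; see also Newey and Robins [10]). To our knowledge, the corresponding limits for several equivalent sets have not been determined.

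This paper determines them for a chain of any length. There are three results.

1. A set permits root-$n$ estimation exactly when a sum of smoothness-to-dimension ratios reaches $1/2$ (Theorem 1). With $k$ variables of equal dimension and smoothness, the barrier $d/4$ falls to $d/\{2(k+1)\}$.
2. Below the threshold we find the minimax exponent, under a condition that holds automatically for equal smoothness (Theorem 2). For equal smoothness and two or more variables, it is smaller than what the one-set formula gives when the summed smoothness is substituted.
3. Above the threshold, with all variables measured and boundary cases excluded, the best attainable variance is the efficiency bound of a graph with additional arrows (Theorem 3). The conditional independences that these arrows remove are true and known, yet they cannot reduce the variance.

In the two-variable example with $d/6<\beta<d/4$, neither variable alone permits root-$n$ estimation, whereas the pair does. The optimal variance is exactly that of the formula using both variables, which the classical comparison ranks as inferior.

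It is known that information bounds can be unattainable (Ritov and Bickel [13], Robins and Ritov [15]). In Theorem 3 this happens although every nuisance function is estimable at a polynomial rate and the effect at rate $n^{-1/2}$, and the correct bound is identified. Our proofs use several earlier ideas: product remainders, as in multiple robustness [9]; higher-order expansions [8, 14]; multiresolution truncation [6]; random-sign priors [1, 16]; and moment matching [18].

Section 2 describes the model. Section 3 treats rates and Section 4 treats variances. Section 5 applies the results to variable selection, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Direct and indirect effects along a chain

The treatment $X\in\{x,x'\}$ is assigned with known probabilities $\pi_x,\pi_{x'}>0$. The response is $Y\in\{0,1\}$. The intermediate variables are $S_j\in[0,1]^{d_j}$, $1\le j\le k$, and we call $j$ a *station*. Put $S_0=X$ and $S_{k+1}=Y$. The joint density is

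$$\pi_X\,f_0(s_1|X)\prod_{j=1}^{k-1}f_j(s_{j+1}|s_j)\;f_k(y|X,s_k).$$

We call $f_0,\dots,f_k$ the *transitions*. With $\eta(s)=f_k(1|x,s)$, let

$$\theta=\int f_0(s_1|x')\prod_{j=1}^{k-1}f_j(s_{j+1}|s_j)\,\eta(s_k)\,ds .$$

Under the usual identification conditions [7], the natural direct and indirect effects are

$$\mathrm{NDE}=\theta-\operatorname{pr}(Y=1|x'),\qquad \mathrm{NIE}=\operatorname{pr}(Y=1|x)-\theta .$$

The Markov property gives, for every non-empty $A\subseteq\{1,\dots,k\}$,

$$\theta=\int \operatorname{pr}(Y=1|x,s_A)\operatorname{pr}(s_A|x')\,ds_A.\tag{1}$$

Thus all the sets $S_A$ are weakly equivalent in the sense of [7].

### 2.2. Smoothness and risk

Write $\|\cdot\|_\alpha$ for the Hölder norm of order $\alpha>0$, taken jointly in the continuous arguments, and $\|\cdot\|_0$ for the supremum norm. Fix $\beta_0,\dots,\beta_k>0$ and $L>2$. The model $\mathcal P$ consists of the laws above with

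$$\|f_j\|_{\beta_j}\le L,\qquad \inf f_j\ge 1/L\qquad(0\le j\le k).$$

A law is *interior* if these inequalities are strict. In either arm, and in the pooled population, the density of $S_j$ is a mixture of densities $f_{j-1}(\cdot|s)$. It therefore satisfies the same bounds with exponent $\beta_{j-1}$.

Given $n$ independent units on which $(X,S_A,Y)$ is recorded, let

$$R_n(A)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\{E_P(\hat\theta-\theta)^2\}^{1/2}.$$

All results for $\theta$ also hold for the NDE and NIE, as indicated in the proofs. Constants $c,C$ do not depend on $n$ or $P$.

## 3. Convergence rates for equivalent sets

### 3.1. Motivation and definition

Formula (1) suggests following a unit of arm $x'$ to some station, matching it there with a unit of arm $x$, and reading the response of the second unit. Matching on a grid misses whatever varies within the cells. If matchings at several stations are combined by inclusion and exclusion, only what is missed at every station remains. Each adjacent transition then contributes a small factor to the bias. The following quantity is the resulting exponent when station $j$ has $n^{\lambda_j}$ cells.

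**Definition 1.** For $\lambda\in[0,\infty)^k$, let

$$\Phi(\lambda)=\sum_{j=0}^k\beta_j\max\Big(\frac{\lambda_j}{d_j},\frac{\lambda_{j+1}}{d_{j+1}}\Big),$$

where the ratios with index $0$ or $k+1$ are zero. With $1_A$ the indicator vector of $A$, put

$$\Gamma(A)=\Phi(1_A),\qquad \gamma_A(u)=\max_{j\in A}\Phi(1_A+u1_{\{j\}}).$$

If $\Gamma(A)<1/2$, let $u_A\in(0,1)$ be the unique solution of $2\gamma_A(u)=1-u$, and put $e(A)=(1-u_A)/2$.

### 3.2. Conditions for root-$n$ estimation

**Theorem 1.** *For every non-empty $A$,*

$$c\,n^{-1/2}\le R_n(A)\le C\,n^{-\min\{\Gamma(A),1/2\}}.$$

*Moreover, $R_n(A)=O(n^{-1/2})$ if and only if $\Gamma(A)\ge1/2$.*

**Theorem 2.** *Let $A$ be non-empty with $\Gamma(A)<1/2$.*

(I) *For every $\delta>0$, $R_n(A)\ge c_\delta\,n^{-e(A)-\delta}$. This remains true if every $S_j$ is known to be marginally uniform in arm $x$.*

(II) *Let $j$ attain the maximum in $\gamma_A(u_A)$. If $\beta_{j-1}\ge\beta_j$, then $R_n(A)\le Cn^{-e(A)}$. Otherwise, this bound holds over any submodel in which the density of $S_j$ in arm $x$ has bounded $\beta_j$-norm.*

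The lower bounds are proved in Appendix A.4. Since $e(A)<1/2$, Theorem 2(I) gives the necessity in Theorem 1. We now prove the upper bounds.

### 3.3. The estimator

The *grid of resolution $N$* is the finest dyadic partition of a cube into at most $N$ equal cubes. A function $H$ of a fixed number of units is a *tree kernel* if there is a tree on these units, each edge $e$ carrying a station and a resolution $N_e$, such that

$$|H|\le C\prod_e N_e\,1\{\text{the ends of }e\text{ share a cell of that grid at that station}\}.$$

Its *cost* is $\prod_e\max(1,N_e/n)$.

**Lemma 1.** *Let $U$ be the average of a tree kernel over tuples of distinct units. Then $\operatorname{var}U\le C\,\mathrm{cost}/n$. If every $N_e\le N\le n$, then $U$ differs from its Hájek projection by $O(N/n^2)$ in mean square.*

*Proof.* For a non-empty set $B$ of arguments, let $H'$ be $H$ with the arguments outside $B$ resampled. By the Hoeffding decomposition, $\operatorname{var}U\le C\sum_Bn^{-|B|}E|HH'|$. The error of the projection obeys the same bound with $|B|\ge2$.

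Since densities are bounded, we may integrate with respect to the uniform law. Root the tree in $B$. In $H'$, bound by $N_e$ the factor joining each non-root vertex of $B$ to its parent. Integrate the resampled vertices from the leaves upward, each giving $O(1)$. Finally, $E|H|=O(1)$. Thus the term for $B$ is at most $C/n$ times a product of $|B|-1$ distinct factors $N_e/n$. ∎

Set aside $\lceil\sqrt n\rceil$ units. From them, estimate the density $p$ of each station, in each arm and pooled, by a histogram $\hat p$ clipped to $[1/L,L]$. Let $\Delta$ be the largest supremum error. With a bin width equal to a small negative power of $n$, there is $c>0$ such that $E\Delta^r\le C_rn^{-cr}$ for all $r$. Fix $q\ge2$ with $E\Delta^{2q}=o(1/n)$. We condition on these pilot estimates.

Fix a station $j$ and a population in which $S_j$ has density $p$. A *link* $T(s,s')$ is a sum of boundedly many tree kernels with all edges at station $j$. Each summand involves $s$, $s'$ and some auxiliary points drawn from $p$. If $\bar T$ is its mean over the auxiliary points, the *operator* of the link is

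$$(Mb)(s)=\int\bar T(s,s')b(s')p(s')\,ds'.$$

We say that the link has *accuracy $N$* if, for $\alpha\in\{0,\beta_{j-1}\}$ and $\alpha'\in\{0,\beta_j\}$,

$$\Big|\int\mu\,(b-Mb)\Big|\le C\{N^{-(\alpha+\alpha')/d_j}+\Delta^q\}\|\mu\|_\alpha\|b\|_{\alpha'}.\tag{2}$$

**Lemma 2.** (I) *For every $N$ there is a link of accuracy $N$ whose edges all have resolution $N$.*

(II) *If $p$ has bounded norm of order $\max(\beta_{j-1},\beta_j)$ and $0\le u\le1$, there is a link of accuracy $n^{1+u}$ whose summands have cost $O(n^u)$.*

*Proof.* (I) Let $z(s)$ be a cellwise orthonormal basis of the piecewise polynomials of degree at most $\max_l\beta_l$ on the grid. The matrices $G=\int zz^\top p$ and $\hat G=\int zz^\top\hat p$ are block diagonal, with eigenvalues in $[1/L,L]$. With auxiliary points $W_i$, put

$$T(s,s')=\sum_{r=0}^{q-1}z(s)^\top\prod_{i=1}^r\{I-\hat G^{-1}z(W_i)z(W_i)^\top\}\,\hat G^{-1}z(s').$$

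Expand the products. A term involving $m$ points is $O(N^{m-1})$ and vanishes unless they share a cell, so it is a tree kernel. Also,

$$\bar T(s,s')=z(s)^\top\{I-(I-\hat G^{-1}G)^q\}G^{-1}z(s').\tag{3}$$

Hence $M$ is within $O(\Delta^q)$ of the $L^2(p)$ projection $M_p$ onto the piecewise polynomials. This holds in both the $L^2$ and the supremum operator norms, since the blocks have bounded size. Now

$$\int\mu(b-M_pb)=\big\langle (I-M_p)(\mu/p),\,(I-M_p)b\big\rangle_{L^2(p)},$$

and $\|\mu/p\|_\alpha\le C\|\mu\|_\alpha$. Taylor approximation on each cell gives (2). Part (II) is proved in Appendix A.1. ∎

**Lemma 3.** *Let $1\le i\le j\le k$, with $\|\mu\|_{\beta_{i-1}}$ and $\|b\|_{\beta_j}$ bounded. Let $K_l$ be an integral operator from functions of $s_{l+1}$ to functions of $s_l$, whose kernel has bounded $\beta_l$-norm. For $i\le l\le j$, let $M_l$ have accuracy $n^{\lambda_l}$, or let $M_l=0$ and $\lambda_l=0$. Put $\lambda_l=0$ elsewhere. Then*

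$$\Big|\int\mu\,(I-M_i)K_i(I-M_{i+1})\cdots K_{j-1}(I-M_j)b\Big|\le C\{n^{-\Phi(\lambda)}+\Delta^q\}.$$

*Proof.* Assign transition $i-1$ to station $i$ and transition $j$ to station $j$. Assign each transition in between to an adjacent station with the larger value of $\lambda_l/d_l$. Let $\alpha_l=\beta_{l-1}$ if transition $l-1$ is assigned to station $l$, and $\alpha_l'=\beta_l$ if transition $l$ is. Otherwise these numbers are zero.

Write $\|g\|_\alpha^*=\sup\{\int\mu g:\|\mu\|_\alpha\le1\}$. By (2), $I-M_l$ maps $\|\cdot\|_{\alpha_l'}$ to $\|\cdot\|^*_{\alpha_l}$ with norm at most $C\{n^{-\lambda_l(\alpha_l+\alpha_l')/d_l}+\Delta^q\}$. In either assignment, $\|K_lg\|_{\alpha'_l}\le C\|g\|^*_{\alpha_{l+1}}$, because only one argument of the kernel has to be smooth. Multiply these bounds and use $\Delta\le L$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* At each station of $A$, take a link for arm $x$. For $J=\{j_1<\dots<j_r\}\subseteq A$, let $U_J$ be the U-statistic with kernel

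$$T_{j_1}(S^0_{j_1},S^1_{j_1})\,T_{j_2}(S^1_{j_2},S^2_{j_2})\cdots T_{j_r}(S^{r-1}_{j_r},S^r_{j_r})\,Y^r.$$

Superscripts denote units, and different links use different auxiliary units. Unit $0$ comes from arm $x'$ and all others from arm $x$. This means that, in each summand, every unit that occurs is weighted by the indicator of its arm divided by the probability of that arm. Define

$$\hat\theta=\sum_{\emptyset\ne J\subseteq A}(-1)^{|J|+1}U_J.\tag{4}$$

Let $K_l$ have kernel $f_l$, and put $M_l=0$ for $l\notin A$. Then $\theta=\int f_0(\cdot|x')K_1\cdots K_{k-1}\eta$. By the Markov property, $EU_J$ is this expression with $M_l$ inserted at each $l\in J$. Therefore

$$\theta-E\hat\theta=\int f_0(\cdot|x')\,(I-M_1)K_1\cdots K_{k-1}(I-M_k)\eta .$$

Consecutive links share exactly one unit, so the kernel of $U_J$ is a sum of tree kernels whose costs multiply.

Use Lemma 2(I) with $N=n$ throughout $A$. Lemmas 1 and 3 give mean squared error $O(n^{-2\Gamma(A)}+n^{-1})$, as required in Theorem 1. For Theorem 2(II), use Lemma 2(II) with $u=u_A$ at station $j$ instead. The mean squared error becomes $O(n^{-2\gamma_A(u_A)}+n^{u_A-1})=O(n^{-2e(A)})$. The NDE and NIE require only an additional sample mean. ∎

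## 4. Attainable variances

### 4.1. Motivation

From now on in this section, all stations are measured. Put $\rho(s)=f_0(s|x')/f_0(s|x)$. Formula (1) with the full set has influence function

$$\varphi=\frac{1\{X=x'\}}{\pi_{x'}}\{\eta(S_k)-\theta\}+\frac{1\{X=x\}}{\pi_x}\rho(S_1)\{Y-\eta(S_k)\}.$$

Using $S_k$ alone replaces $\rho(S_1)$ by $E\{\rho(S_1)|x,S_k\}$. This lowers the variance by

$$\pi_x^{-1}E\big[\eta(S_k)\{1-\eta(S_k)\}\operatorname{var}\{\rho(S_1)|x,S_k\}\,\big|\,x\big],\tag{5}$$

which is the continuous counterpart of Theorem 4(I) of [7]. The semiparametric efficiency bound is at least as small. Such reductions rely on conditional independence. However, a Markov law with rapidly oscillating transitions can resemble a non-Markov law in a sample. This happens at the scale $n^{-1/2}$ when the stations in between have $\Gamma<1/2$.

### 4.2. The variance bound

**Definition 2.** The *effective graph* is obtained from the original graph by adding an arrow $S_i\to S_{j+1}$ whenever $\Gamma(\{i+1,\dots,j\})<1/2$.

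Let $\iota(j)$ be the least $i\in\{0,\dots,j\}$ with this property, where $\Gamma(\emptyset)=0$. In the effective graph the parents of $S_{j+1}$ are $Z_j=(S_{\iota(j)},\dots,S_j)$, with $X$ added when $j=k$. Put

$$\varphi^*=\sum_{j=0}^k\{E(\varphi|Z_j,S_{j+1})-E(\varphi|Z_j)\},\qquad V^*(P)=E\varphi^{*2}.$$

The function $\varphi^*$ is the projection of $\varphi$ onto the tangent space of the effective graph, so $V^*$ is the usual efficiency bound for that graph [17]. It is continuous in $P$ for the supremum distance between densities.

**Theorem 3.** *Suppose that $\Gamma(\{1,\dots,k\})>1/2$ and that no interval of stations has $\Gamma=1/2$.*

(I) *There are estimators $\tilde\theta_n$ with*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\{nE_P(\tilde\theta_n-\theta)^2-V^*(P)\}\le0.$$

(II) *For every interior $P_0$ and every supremum-distance neighbourhood $\mathcal N$ of $P_0$ in $\mathcal P$,*

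$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal N}nE_P(\hat\theta-\theta)^2\ge V^*(P_0).$$

*The same holds for the NDE and NIE, with $\varphi$ replaced by the corresponding difference between $\varphi$ and the influence function of an arm mean.*

The proofs are in Appendices A.2 and A.5.

## 5. Variable selection

Suppose that $\beta_j=\beta$ and $d_j=d$ for all $j$. Let $c(A)$ be the number of transitions with an end in $A$. Then $\gamma_A(u)=\{c(A)+2u\}\beta/d$. Among sets of $m$ stations, the largest value of $c(A)$ is $\min(2m,k+1)$. The theorems therefore give the following.

**Corollary 1.** *With equal smoothness and dimension:*

1. *$R_n(A)\asymp n^{-1/2}$ if $2c(A)\beta\ge d$. Otherwise $R_n(A)=n^{-\{c(A)+2\}\beta/(4\beta+d)+o(1)}$.*
2. *Some set permits root-$n$ estimation if and only if $2(k+1)\beta\ge d$. The smallest such set has $\lceil d/(4\beta)\rceil$ stations.*
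3. *If $2(k+1)\beta>d$ and $d/(2\beta)$ is not an integer, the optimal variance with all stations measured is the efficiency bound for a Markov chain of order $\max\{1,\lfloor d/(2\beta)\rfloor\}$, with the arrow $X\to Y$ retained.*

Measurements should thus be spread out, and measuring every second station already gives the best exponent. For example, let $\beta=1$, $d=9$ and $k=5$. The exponent is $4/13$ for one station, $5/13$ for two adjacent stations, $6/13$ for two non-adjacent stations, and $1/2$ for $\{S_1,S_3,S_5\}$.

Table 1 treats the graph of Kuroki's manufacturing example [7], where $k=2$.

**Table 1.** Minimax exponents and optimal variances for $k=2$.

| Smoothness | $S_1$ or $S_2$ | $\{S_1,S_2\}$ | Optimal variance with both |
|---|---|---|---|
| $\beta>d/4$ | $1/2$ | $1/2$ | classical efficiency bound |
| $d/6<\beta<d/4$ | $4\beta/(4\beta+d)$ | $1/2$ | $E\varphi^2$ |
| $\beta<d/6$ | $4\beta/(4\beta+d)$ | $5\beta/(4\beta+d)$ | no root-$n$ estimator |

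In the middle row the effective graph is complete. Since the joint density is positive, (5) is positive whenever the treatment affects $S_1$. At every such interior law, the classical efficiency bound is strictly below the local minimax variance.

## 6. Discussion

### 6.1. Conclusion

Sets that are equivalent for identification can differ by a power of $n$ in estimation accuracy. Along a chain, the smoothness of the transitions adjacent to measured stations adds up. The same sum decides whether root-$n$ estimation is possible and, applied to intervals, which conditional independences can reduce the variance. Discarding a variable after comparing influence functions can therefore destroy root-$n$ estimation.

### 6.2. Future work

Several cases remain open. Theorem 2 leaves a factor $n^{o(1)}$. Without its condition on the marginal density, we have only placed the exponent between $\Gamma(A)$ and $e(A)$; rough marginal densities are known to change rates in related problems (Hou and Li [5]). Theorem 3 excludes boundary values of $\Gamma$. We have also not treated unknown smoothness, branching graphs, or continuous covariates that act on several stations.

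## Appendix

### A.1. Lemma 2(II)

Put $g=pb$, so that $\|g\|_{\alpha'}\le C\|b\|_{\alpha'}$, and normalize $\|\mu\|_\alpha=\|b\|_{\alpha'}=1$. Then

$$\int\mu b=\sum_{r=0}^{q-1}\int\frac{\mu g(\hat p-p)^r}{\hat p^{\,r+1}}+O(\Delta^q).$$

Let $\Pi_0,\Pi_1,\Pi_2$ be the Lebesgue projections onto piecewise polynomials at resolutions $n$, $n^{1+u/2}$ and $n^{1+u}$, and let $\Pi_3=I$. Put $D_0=\Pi_0$ and $D_l=\Pi_l-\Pi_{l-1}$. Expand each factor into *levels* $0,\dots,3$:

$$\mu=\sum_l D_l\mu,\qquad g=\sum_l D_lg,\qquad \hat p-p=(\hat p-D_0p)-\sum_{l\ge1}D_lp.$$

Level $0$ is bounded. For a factor of smoothness $\nu$, levels $1,2,3$ are $O(n^{-\nu/d_j})$, $O(n^{-(1+u/2)\nu/d_j})$ and $O(n^{-(1+u)\nu/d_j})$, respectively.

List the levels of a term as $l_1\ge l_2\ge\cdots$, padded with zeros. Discard the term if (a) $l_2=3$, or (b) $l_2\ge2$ and $l_3\ge1$, or (c) $l_4\ge1$. The smoothness of $p$ is at least $\max(\alpha,\alpha')$. Hence any two, three or four factors have total smoothness at least $1$, $3/2$ or $2$ times $\alpha+\alpha'$. In units of $(\alpha+\alpha')/d_j$, the exponents of the discarded terms are at least $1+u$, $3/2+u/2$ and $2$ in the three cases. Each is at least $1+u$, which gives (2).

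The retained patterns are those dominated by $(3,2,0,\dots)$ or $(3,1,1,0,\dots)$. Writing the $D_l$ as differences only lowers levels. The retained sum is thus $\iint\mu(s)\bar T(s,s')g(s')$, where $T$ is a sum of boundedly many terms

$$\int w(t)\,\Pi_l(t,s)\,\Pi_{l'}(t,s')\prod_i\Pi_{l''_i}(t,W_i)\,dt$$

with $w$ bounded and known. At most one level equals $3$, and it means evaluation at the corresponding point. Since the grids are nested, each term is a tree kernel on a star centred at a point of highest level. Its edges have levels dominated by $(2,0,\dots)$ or $(1,1,0,\dots)$, so its cost is $O(n^u)$. ∎

### A.2. Theorem 3(I)

Use links from Lemma 2(I) with $N=n^{1-u}$. Take $u>0$ so small that $(1-u)\Gamma>1/2$ for every interval with $\Gamma>1/2$.

**Statistics with negligible mean.** Fix such an interval $\{i,\dots,j\}$. Work in the pooled population if $j<k$, and in one arm if $j=k$. Take bounded functions $a(S_0,\dots,S_{i-1})$ and $b(S_{j+1})$, and polynomials $w_i,\dots,w_j$.

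For $J\subseteq\{i,\dots,j\}$, possibly empty, form a kernel as follows. Start with $a$ at one unit and pass through the stations in order. At station $l$, multiply by $w_l(S_l)$ at the current unit; if $l\in J$, then move through a link to a new unit. Finish with $b$ at the last unit. Let $D$ be the sum of the resulting U-statistics with signs $(-1)^{|J|}$.

The mean of $D$ has the form in Lemma 3, with $\mu(s)=w_i(s)E\{a f_{i-1}(s|S_{i-1})\}$, kernels $f_lw_{l+1}$, and terminal function $E(b|S_j)$. It is therefore $o(n^{-1/2})$ in mean square over the pilot. By Lemma 1, $D$ equals its Hájek projection up to the same order.

To compute the projection, put

$$\rho_l=E(aw_i\cdots w_l|S_l),\qquad b_l=E(w_{l+1}\cdots w_jb|S_l).$$

These functions have bounded Hölder norms of positive order. By (3), each link operator and its $L^2(p)$ adjoint are bounded in supremum norm and reproduce such functions with error $O(n^{-c}+\Delta)$. Up to this error and additive constants, the contributions to the influence function are as follows.

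- A unit entered at $l$ and left at $l'$ contributes $\rho_l\,w_{l+1}\cdots w_{l'}\,b_{l'}$. For the first unit the product starts with $aw_i$, and for the last it ends with $w_jb$.
- The auxiliary units at $l$ together contribute $-\rho_lb_l$. Indeed, the derivative of the matrix in (3) in the direction $zz^\top$ is $-G^{-1}zz^\top G^{-1}+O(N\Delta^{q-1})$. It is confined to one block, on which the vectors multiplying it are $O(N^{-1/2})$.

In the alternating sum, a contribution cancels whenever the membership of some station in $J$ is left free. For $i<j$, only the units running from the start or from $i$, to $j$ or to the end, survive. For $i=j$, the auxiliary contribution takes the place of the unit running from $i$ to $j$. In both cases the influence function converges, uniformly over $\mathcal P$, to

$$w_i\cdots w_j\,\{a-E(a|S_i)\}\{b-E(b|S_j)\},\tag{6}$$

multiplied by the arm weight if $j=k$.

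The same calculation applies to (4) with the full set. There $\rho_l$ is the ratio of the densities of $S_l$ in the two arms, and $J=\emptyset$ is omitted. The surviving terms are $\eta(S_k)$ in arm $x'$ and $\rho(S_1)\{Y-\eta(S_k)\}$ in arm $x$. Thus $\hat\theta$ has negligible bias and influence function $\varphi+\theta(1\{X=x'\}/\pi_{x'}-1)$.

**Removing the excess variance.** Fix $P_0\in\mathcal P$. Decomposing $\varphi$ into martingale differences along the chain gives $\varphi-\varphi^*=\sum_j\psi_j$, where $\psi_j$ is a function of $S_0,\dots,S_{j+1}$ with

$$E(\psi_j|S_0,\dots,S_j)=E(\psi_j|Z_j,S_{j+1})=0.$$

If $\iota(j)=0$, then $\psi_j=0$. Otherwise take $i=\iota(j)$, so that $\Gamma(\{i,\dots,j\})>1/2$. Given $Z_j$, the earlier variables are independent of $S_{j+1}$. Hence the orthogonal projection onto the functions satisfying the two constraints maps $aw_i\cdots w_jb$ to (6), within each arm if $j=k$. These products span a dense subspace, so finite sums of the functions (6) approximate $\psi_j$ in $L^2(P_0)$.

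Subtract the corresponding statistics $D$ from $\hat\theta$. Also subtract the sample mean of $\theta(P_0)(1\{X=x'\}/\pi_{x'}-1)$. For any $\epsilon>0$ we obtain an estimator whose normalized risk is bounded on $\mathcal P$. By continuity, that risk is eventually at most $V^*(P)+\epsilon$ throughout a neighbourhood of $P_0$.

The set $\mathcal P$ is compact for the supremum distance, so finitely many such neighbourhoods cover it. A histogram of the joint density, based on another $\lceil\sqrt n\rceil$ units, selects a neighbourhood containing $P$ with probability tending uniformly to one. Use its estimator, and let $\epsilon\to0$ sufficiently slowly. For the NDE and NIE, include the arm mean in the initial estimator and argue in the same way. ∎

### A.3. A construction for the lower bounds

**Lemma 4.** *For all $r,m_0\ge1$ and $\tau_0>0$, there are finitely many smooth curves $t_c:[-\tau_0,\tau_0]\to\mathbb R^r$ with the following property. The power sum $\sum_c\prod_lt_{cl}(\tau)^{\kappa_l}$ equals $\tau$ for $\kappa=(1,\dots,1)$, and is constant in $\tau$ for every other $\kappa\in\{0,\dots,m_0\}^r$.*

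*Proof.* The gradients of the non-constant monomials are linearly independent functions. Hence, at some finite collection of points, the map to these power sums has surjective derivative and a smooth local right inverse. Move along the coordinate $\kappa=(1,\dots,1)$. Add one fixed point to make this sum vanish at $\tau=0$. Finally, rescale $\tau$ and the first coordinate of all points. ∎

**Random functions.** Cut the cube of a station into equal slabs along its first coordinate. The *label* $\xi(s)\in[0,1]^{d_j}$ is the rescaled position of $s$ within its slab. Fix a smooth non-zero function $0\le\chi\le1$ that vanishes near the faces $\xi_1\in\{0,1\}$. A *carrier* is a function $\omega(s)=\pm\chi(\xi(s))$, whose sign depends on the slab and is positive on half of the slabs.

Take a smooth compactly supported $\phi$ with $\sum_{z\in\mathbb Z^{d_j}}\phi(\cdot-z)^2=1$. With independent random signs $\zeta_z$, a *field of resolution $N$* is

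$$\sigma(s)=\omega(s)\sum_z\zeta_z\,\phi(N^{1/d_j}\xi(s)-z).$$

It is bounded, has mean zero, and sums to zero over the slabs for each label. Its derivatives of order $r$ are $O(N^{r/d_j})$. Its variance is $\omega(s)^2$, whatever $N$ is. Values at two points involve disjoint signs unless their labels are within $CN^{-1/d_j}$, in which case we call the labels *$N$-close*.

**Groups.** A *group* consists of a range of consecutive transitions, amplitudes $\epsilon_l$, smooth weights $w_l$ and a value of $\tau$. For each $l$ in its range, it adds to $f_l$ the function

$$\epsilon_l\,w_l(s_l)\sum_ct_{cl}(\tau)\,\sigma_{c,l}(s_l)\,\sigma_{c,l+1}(s_{l+1}).\tag{7}$$

At each station inside the range, the $\sigma_{c,l}$ are independent copies of one field. At the two outer ends they are fixed functions, the same for all $c$, and the last integrates to zero. Thus the transitions remain normalized. Different stations and different groups use independent signs.

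Fix the data of at most $m_0$ units, and let $G_{\nu l}$ be the total perturbation of transition $l$ at unit $\nu$. The density of these data, averaged over the signs, is a polynomial in the joint cumulants of sets of distinct $G_{\nu l}$. Cumulants add over independent copies, so $\tau$ enters each of them only through a power sum of Lemma 4. This gives the following property.

**(C)** A group's contribution to a cumulant depends on $\tau$ only if the set contains each transition of its range exactly once, and no other. The contribution is then $\tau\prod_l\epsilon_l$ times the expected product of the remaining factors in (7) for one copy.

For the last statement, note that every proper non-empty subproduct contains some field exactly once and so has mean zero.

**Clusters.** Suppose that all resolutions are at least $n^{1+v}$, where $v>0$. Join two units if their labels are $n^{1+v}$-close at some measured station, and call the connected components *clusters*. The mixture density factorizes over clusters. Hence the clusters are independent given all labels and treatments.

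Given the signs, units are independent with bounded densities. Counting spanning trees, the size $m_\nu$ of the cluster of unit $\nu$ satisfies

$$\operatorname{pr}(m_\nu\ge m)\le\binom{n}{m-1}m^{m-2}(Cn^{-1-v})^{m-1}\le(C'n^{-v})^{m-1}.\tag{8}$$

We always take $m_0>1/v$.

Finally, $\theta$ is the integral of a bounded random function whose values at two points are independent unless the points are close at some station. Its prior variance is therefore $O(n^{-1-v})$. The same holds for the arm means.

### A.4. Lower bounds in Theorems 1 and 2

Write $u=u_A$ and $\epsilon=n^{-e(A)-\delta}$. We may assume $e(A)+\delta<1/2$. We superpose perturbations at many resolutions, so that all frequently occurring matching patterns cancel.

**Signed weights.** Fix a large integer $\Lambda$, and define

$$g_1(t)=1\{t=\Lambda\},\qquad g_r(t)=g_{r-1}(t-1)-g_{r-1}(t).$$

Then $g_r$ is supported on $[\Lambda,\Lambda+r-1]$, and $\sum_{h\ge1}g_r(t+h)=g_{r-1}(t)$. For $h\in\{1,2,\dots\}^A$, put $a(h)=g_{|A|}(|h|)$, where $|h|=\sum_jh_j$. Summing out coordinates gives

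$$\sum_ha(h)=1,\qquad\sum_{h_{A\setminus B}}a(h)=g_{|B|}(|h_B|)\quad(\emptyset\ne B\subseteq A).\tag{9}$$

**The priors.** Start from uniform transitions. For each $h$ with $a(h)\ne0$, add a group on the whole chain, with

$$w_l=1,\qquad\sigma_{c,0}=1\{X=x'\},\qquad\sigma_{c,k+1}=1\{X=x\}(y-\tfrac12).$$

At $j\in A$, use resolution $n^{\lambda_j}$ with $\lambda_j=1+h_ju/\Lambda$, two slabs, and the same carrier for all groups. At $j\notin A$, put $\lambda_j=0$ and replace the fields by fixed smooth orthonormal functions of integral zero, one for each copy in each group. The two priors use $\tau=a(h)$ and $\tau=-a(h)$, respectively.

The function $\Phi$ is convex and non-decreasing. Hence, for large $\Lambda$,

$$\Phi(\lambda)\le\gamma_A\{u(1+k/\Lambda)\}<e(A)+\delta.$$

In every group we can therefore choose amplitudes with $\prod_l\epsilon_l=\epsilon$ such that the $\beta_l$-norm of (7) tends to zero. Both priors are then supported on $\mathcal P$ for large $n$. In arm $x$ every $S_j$ is uniform, and both arm means equal $1/2$.

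Now integrate out the unmeasured stations. By orthonormality, each run of transitions through them merges into one transition of the form (7), with the coefficients $\epsilon_lt_{cl}$ multiplied along the run. Property (C) therefore applies to the merged transitions. Summing over $Y$ and then over the slabs, from the last station backward, shows that all labels are independent and uniform, given the treatments and the signs.

By (9), the prior means of $\theta$ are $1/2\pm c\epsilon$ with $c>0$. The prior standard deviations are $o(\epsilon)$.

**Indistinguishability.** Condition on labels and treatments. By (8), with $v=u/\Lambda$, all clusters have at most $m_0$ units with probability tending to one.

By (C), a cumulant can differ between the priors only if it assigns one unit to each merged transition. The first unit must be in arm $x'$ and the last in arm $x$. Thus the set $B\subseteq A$ of stations at which the unit changes is non-empty.

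The difference of the cumulants is a bounded multiple of $\epsilon\sum_ha(h)\prod_{j\in A}C_{j,h_j}$. Here $C_{j,h_j}$ is the covariance of the field at the two units meeting at $j$. For $j\notin B$ it is a variance and does not depend on $h_j$. By (9), the sum vanishes unless there is $h_B$, with $\Lambda\le|h_B|<\Lambda+k$, such that the two units are $n^{1+h_ju/\Lambda}$-close at every $j\in B$.

Labels at different stations are independent. The expected number of such sequences of units is therefore at most

$$C\sum_{B,h_B}n^{|B|+1}\prod_{j\in B}n^{-1-h_ju/\Lambda}\le Cn^{1-u}.$$

A cluster without such a sequence has the same conditional law under both priors. In any other cluster, the conditional probabilities of the slabs and responses are bounded below and differ by $O(\epsilon)$. The squared Hellinger distances of the clusters thus sum to $O_P(\epsilon^2n^{1-u})=O_P(n^{-2\delta})$.

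Hence the total variation distance between the two mixtures tends to zero, while their values of $\theta$ are separated by order $\epsilon$. An estimator with maximal risk $o(\epsilon)$ would distinguish them. This proves Theorem 2(I), also for the NDE and NIE.

For the lower bound in Theorem 1, use a single term in (7), with the same end functions, a fixed smooth function of integral zero at each station, and small constant coefficients. Changing the first coefficient by $n^{-1/2}$ changes $\theta$ by order $n^{-1/2}$. The arm means stay fixed, and the Kullback–Leibler divergence of the samples is bounded. The two-point bound applies. ∎

### A.5. Theorem 3(II)

**Choice of a direction.** We may assume that the transitions of $P_0$ are polynomials. To see this, contract each cube slightly, mollify, approximate by polynomials together with sufficiently many derivatives, and restore the normalization. This changes the supremum distance, and increases the Hölder norms, arbitrarily little. Since $P_0$ is interior and $V^*$ is continuous, the polynomial case suffices.

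Fix $j$ and put $i=\iota(j)$. Consider the functions

$$\frac{w_i(s_i)\cdots w_j(s_j)\,b(s_{j+1})}{f_i\cdots f_j},\qquad\int b=0,\tag{10}$$

with polynomial $w_l$ and $b$. When $j=k$, $b$ may also depend on $X$, and the integral is a sum over $y$. These functions span a dense subspace of the functions of $(Z_j,S_{j+1})$ with conditional mean zero given $Z_j$. Choose a finite sum of them, over all $j$, that is close to $\varphi^*$ in $L^2$.

**The prior.** For each summand, add a group on transitions $i,\dots,j$, with these weights and with end functions $1$ and $b$. All groups share one parameter $\tau\in[-\tau_0,\tau_0]$. The fields sit on $I=\{i+1,\dots,j\}$, where $\Gamma(I)<1/2$. Give them resolution $n^{1+v}$, with $v>0$ so small that $(1+v)\Gamma(I)<1/2$ for every group.

If $\Gamma_l$ is the term of $\Gamma(I)$ belonging to transition $l$, take $\epsilon_l=n^{-\Gamma_l/\{2\Gamma(I)\}}$. If $I$ is empty, take $\epsilon_j=n^{-1/2}$. Then $\prod_l\epsilon_l=n^{-1/2}$ and the Hölder norms of the perturbations tend to zero. The perturbed laws eventually lie in $\mathcal N$.

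Let $r$ bound the degree of any product of two of the polynomial factors involved. Take the number of slabs to be a power of two, and give each group its own block of $r+1$ binary digits of the slab number. The sign of its carrier is the parity of that block, as in Prouhet's construction. A polynomial of degree at most $r$ in the slab number has degree at most $r$ in the digits. It therefore sums to zero over the slabs against one carrier, and against the product of two different carriers.

Let $\Xi$ consist of the treatment and the labels of a unit. Given the signs, its density $p_\zeta(\Xi)$ is obtained by expanding the product of the transitions and summing over the slabs and $Y$. A term survives only if, at each station, the two adjacent factors have the same carrier or neither has one. Its perturbed transitions then form complete ranges of groups. Consequently, uniformly,

$$p_\zeta(\Xi)=p_0(\Xi)\{1+O(n^{-1/2})\},\qquad\partial_\tau\log p_\zeta(\Xi)=O(n^{-1/2}),\tag{11}$$

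where $p_0$ is the density under $P_0$.

Averaging over the signs likewise leaves only complete ranges. Hence the averaged law $\bar P_\tau$ of one unit has density $1+\tau n^{-1/2}g+O(n^{-1})$ relative to $P_0$, and this expansion can be differentiated in $\tau$. Here $g$ is the chosen sum of functions (10), each multiplied by $\prod_{l\in I}\chi(\xi(s_l))^2$. Taking $\chi$ close to $1$ in $L^2$ makes $g$ as close to $\varphi^*$ as we wish.

The same expansion applies to the prior mean $\bar\theta(\tau)$ of $\theta$. A summand $g_j$ with $j<k$ contributes $n^{-1/2}E\{g_j\eta(S_k)|x'\}$ to its derivative. A summand with $j=k$ does not involve $f_0$, because $\iota(k)\ge1$, and contributes $n^{-1/2}E\{\rho(S_1)g_kY|x\}$. Each summand has conditional mean zero given its past, so

$$\sqrt n\,\bar\theta'(\tau)=E(\varphi g)+o(1).\tag{12}$$

The arm means are linear in the law, so (12) also holds for the NDE and NIE.

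**Fisher information.** We show that the information $\mathcal I_n(\tau)$ of the mixture of $n$ units satisfies

$$\mathcal I_n(\tau)\le Eg^2+o(1)\quad\text{uniformly in }\tau.\tag{13}$$

It is the information in $(\Xi_1,\dots,\Xi_n)$ plus the expected sum of the conditional informations of the clusters.

The score of $(\Xi_1,\dots,\Xi_n)$ is the posterior mean of $\sum_\nu\partial_\tau\log p_\zeta(\Xi_\nu)$. Let $\ell(\Xi)=O(n^{-1/2})$ be the score of $\Xi$ under $\bar P_\tau$. If $m_\nu=1$, the $\nu$th term equals $\ell(\Xi_\nu)$. Otherwise it differs from $\ell(\Xi_\nu)$ by $O(m_\nu/n)$. Indeed, by (11), the posterior of the signs attached to the cluster is within $O(m_\nu/\sqrt n)$ of their prior in total variation.

By Jensen's inequality and (8), the sum of these errors has second moment at most $CE(m_1^2;m_1\ge2)=o(1)$. The joint density of $\Xi_1,\Xi_2$ factorizes outside a set of measure $O(n^{-1-v})$, so $E\{\ell(\Xi_1)\ell(\Xi_2)\}=O(n^{-2-v})$. The information in $(\Xi_1,\dots,\Xi_n)$ is therefore $nE\ell^2+o(1)$.

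A singleton cluster has conditional law $\bar P_\tau(\cdot|\Xi)$. By the chain rule, the singletons and $nE\ell^2$ together contribute at most $n$ times the information of $\bar P_\tau$. This is $Eg^2+o(1)$.

The conditional score of any other cluster is the centred logarithmic derivative of its mixture density. For size $m\le m_0$ it is $O(n^{-1/2})$, by (C). For every $m$ it is $O(m)$. By (8), these clusters contribute at most

$$Cn^{-v}+Cn\sum_{m>m_0}m^2(C'n^{-v})^{m-1}=o(1).$$

This proves (13).

**Conclusion.** Give $\tau$ the squared-cosine prior on $[-\tau_0,\tau_0]$, whose Fisher information is $\pi^2/\tau_0^2$. The van Trees inequality [2] states that every estimator satisfies

$$E\{\hat\theta-\bar\theta(\tau)\}^2\ge\frac{\{E\bar\theta'(\tau)\}^2}{E\mathcal I_n(\tau)+\pi^2/\tau_0^2}.$$

The prior variance of $\theta$ given $\tau$ is $o(1/n)$. By (12) and (13), the lower limit in Theorem 3(II) is thus at least $\{E(\varphi g)\}^2/(Eg^2+\pi^2/\tau_0^2)$. Let $\tau_0\to\infty$ and $g\to\varphi^*$. Since $E(\varphi\varphi^*)=E\varphi^{*2}$, the bound tends to $V^*(P_0)$; if $V^*(P_0)=0$, there is nothing to prove. ∎

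## References

[1] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

[2] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[3] Guo, F.R., Perković, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika* **110** 739–761.

[4] Henckel, L., Perković, E. and Maathuis, M.H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J. R. Stat. Soc. Ser. B* **84** 579–599.

[5] Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

[6] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

[7] Kuroki, M. (2016). Equivalence between direct and indirect effects with different sets of intermediate variables and covariates. *Bernoulli* **22** 421–443.

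[8] Liu, L., Mukherjee, R., Newey, W.K. and Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[9] Molina, J., Rotnitzky, A., Sued, M. and Robins, J.M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* **104** 561–581.

[10] Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[11] Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: Treated-population and overlap-weighted estimands. arXiv:2609.11222.

[12] Pearl, J. and Paz, A. (2014). Confounding equivalence in causal inference. *J. Causal Inference* **2** 75–93.

[13] Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

[14] Robins, J.M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* **45** 1951–1987.

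[15] Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

[16] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

[17] Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* **21**(188) 1–86.

[18] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E.H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
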